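# MOMENTPRUNE: Optimal Filter Budgets for the Worst-Case Bayes Error under Filterwise Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional methods for structured pruning select filters from the class-conditional moments of each filter, without using the loss function. Their guarantees concern one filter and two distributions at a time. We determine how many filters must be kept to guarantee the quality of a whole layer on $C$ classes. We measure a set of filters by its largest Bayes error over all joint distributions with the given filterwise moments, and require pruning to raise this error by a factor of at most $1+\varepsilon$. The required budget does not depend on the width of the layer. If each filter is summarized by the classwise means and covariances of $n$ witness functions, the optimal budget is $\Theta(C^{\min\{n,\lceil 1/\varepsilon\rceil\}+1})$ for fixed $n$ and $\varepsilon$. The same law holds for scalar filters summarized by moments up to order $2n$, and for filters with $n+1$ output values and known class-conditional laws. If the covariances are pooled over classes and no support constraint is used, the optimal budget is $\Theta(\min\{C/\varepsilon,C^2\})$ for $0<\varepsilon\le1$, whatever the value of $n$. The upper bounds come with a new classifier on the retained filters, built from the moments alone. The guarantees concern worst-case dependence between filters. They do not bound the accuracy of the original downstream layers after pruning.

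## 1 Introduction

Structured pruning removes entire filters from a trained network. When the training set and loss are unavailable, one can still examine how each filter responds to each class. The discriminative filters hypothesis of Murti, Narshana and Bhattacharyya [2] proposes that the filters worth keeping are those whose class-conditional distributions are far apart. In DISCEDIT, Murti and Bhattacharyya [1] removed the Gaussian assumption from this approach. They bound the total variation (TV) distance using the first two moments of witness functions, and keep the filters with the best bounds.

Such a bound certifies one filter on one binary problem. It leaves three questions open. First, what do these moments certify about a set of filters on all $C$ classes? Second, can that guarantee be retained by a number of filters that is independent of the width? Third, how does this number depend on the classes and the witness functions? We answer all three, with budgets that are tight up to constant factors. Our contributions are as follows.

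**An exact multiclass certificate:** Theorem 1 expresses the worst-case Bayes error of a set of filters as the least cost of a certificate that is additive over filters. Each certificate defines a classifier.

**The witness dimension sets the exponent:** For classwise moments of $n$ witness functions, Theorem 2 shows that $\Theta(C^{\min\{n,\lceil1/\varepsilon\rceil\}+1})$ filters are sufficient, and necessary in the worst case, for fixed $n$ and $\varepsilon$. A certificate must control exponentially many groups of classes. A Helly-type inequality (Lemma 1) reduces this to a polynomial budget with no logarithmic loss.

**Pooling gives a linear budget:** For the statistics of Fisher's discriminant, namely class means and a pooled covariance, Theorem 3 gives the budget $\Theta(\min\{C/\varepsilon,C^2\})$ with absolute constants.

**Table 1:** Filters needed to keep the worst-case Bayes error within a factor $1+\varepsilon$. In the last three rows, $0<\varepsilon<1$ and $n$ are fixed and $C\to\infty$.

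| Summary of each filter | Optimal budget |
|---|---|
| Class means and pooled covariance ($0<\varepsilon\le1$) | $\Theta(\min\{C/\varepsilon,C^2\})$ |
| Classwise mean and variance of a scalar $t$ | $\Theta(C^2)$ |
| Classwise moments of the witness $(t,t^2)$ used in [1] | $\Theta(C^3)$ |
| Classwise moments of $n$ witness functions | $\Theta(C^{\min\{n,\lceil1/\varepsilon\rceil\}+1})$ |

### 1.1 Related Work

**Structured pruning** The methods of [1, 2] rank filters individually. Sampling methods such as [3] give guarantees for the reconstructed activations, using the weights and a batch of inputs. We use only filterwise moments and control a multiclass Bayes error.

**Classification from moments** The minimax probability machine [4] treats two classes with known means and covariances, and was applied to feature selection in [5]. Frigyik and Gupta [6] bound the Bayes error given moments. Dual constraints indexed by sets of classes are known from minimax and adversarial classification [7, 8]. Theorem 1 adapts that duality and is mainly a tool for the two budget theorems.

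**Robust aggregation** The closest earlier work is that of de Oliveira, Ishii and Lin [9], on information sources with known marginals and unknown dependence. They show that one source suffices for two states and two actions, and bound the number of sources in general in terms of the decision problem. We obtain matching polynomial bounds for approximate multiclass classification, including the case where only moments are known.

**Sparsification** Combining Theorem 1 with spectral sparsification [10, 11] would give $O(C/\varepsilon^2)$ filters in the pooled case, in the spirit of [12]. We use the partial coloring theorem of Lovett and Meka [13] and the iterated reweighting scheme of Reis and Rothvoss [14]. Our column-norm estimates follow [15]. The idea of gaining a factor $1/\varepsilon$ by treating diagonal terms separately comes from graph sketching [16, 17]. Lemma 1 uses a maximum-determinant basis, as in barycentric spanners [18].

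## 2 Background and Notation

**Notation** Let $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $M_s=\sum_{i=2}^{s}\binom Ci$. For $\beta\in\mathbb R^C$, write $\beta(T)=\sum_{c\in T}\beta_c$. The label $y\in[C]$ has a known prior with all $\pi_c>0$. A layer has $N$ filters. Filter $j$ produces a feature map $Y_j$ and a witness vector $Z_j=\varphi(Y_j)\in\Omega\subseteq\mathbb R^n$. We write $Z_S=(Z_j)_{j\in S}$.

**Background** The Bayes error of $Z_S$ is the least probability of error of a classifier that observes $Z_S$. For two equally likely classes it equals $(1-\mathrm{TV})/2$.

**Definition 1.** A set $\Omega\subseteq\mathbb R^n$ is *admissible* if it is closed, it affinely spans $\mathbb R^n$, and every quadratic polynomial that is nonnegative on $\Omega$ agrees on $\Omega$ with a sum of squares of affine functions.

There are three examples of interest.

1. For $\Omega=\mathbb R^n$, no relation between the witness functions is used.
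2. The curve $\Omega=\{(t,t^2,\dots,t^n):t\in\mathbb R\}$ gives polynomial witnesses of a scalar. It is admissible because nonnegative univariate polynomials are sums of squares.
3. The $n+1$ vertices of a simplex describe a quantized filter. Here the class means determine the class-conditional laws of the filter.

## 3 Pruning from Filterwise Moments

**Definition 2 (Summaries).** A summary specifies the means $\mathbb E[Z_j\mid y=c]=\mu_{jc}$ for all $j,c$, together with one of two kinds of covariance bound.

- In a **classwise summary**, $\Omega$ is admissible and $\operatorname{Cov}(Z_j\mid y=c)\preceq\Sigma_{jc}$ for all $j,c$.
- In a **pooled summary**, $\Omega=\mathbb R^n$ and $\sum_c\pi_c\operatorname{Cov}(Z_j\mid y=c)\preceq\Sigma_j$ for all $j$.

Let $\mathcal P$ be the set of laws of $(y,Z_1,\dots,Z_N)$ with prior $\pi$ that are consistent with the summary. We assume that $\mathcal P$ is nonempty. Singular covariance bounds are allowed.

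**Definition 3 (Worst-case error and budget).** For $S\subseteq[N]$, let $R(S)$ be the supremum over $\mathcal P$ of the Bayes error of $Z_S$. The budget $B_\Omega(C,\varepsilon)$ is the least $B$ such that, for every width $N$, prior and classwise summary, some $S$ satisfies

$$|S|\le B\qquad\text{and}\qquad R(S)\le(1+\varepsilon)R([N]).$$

The budget $B_{\rm pool}(C,\varepsilon)$ is defined in the same way for pooled summaries.

The quantity $R$ extends the worst-case TV distance of [1, Eq. (6)] to many classes and filters, with covariances treated as upper bounds. No method that sees only the summary can guarantee an error below $R([N])$, even if it keeps every filter.

*Remark 3.1.* The actual Bayes error can be much smaller than $R([N])$, and no budget independent of $N$ can preserve it. Take two equally likely classes and $N$ conditionally independent Gaussian filters with means $\pm N^{-1/4}$ and unit variance. As $N\to\infty$, the error of the layer tends to $0$, while that of any bounded number of filters tends to $1/2$.

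## 4 Optimal Filter Budgets

### 4.1 Witness-Based Certificates for the Multiclass Bayes Error

A *penalty* for filter $j$ is a tuple of functions $(q_{jc})_{c\in[C]}$. In the classwise case, each $q_{jc}$ is a sum of squares of affine functions with $\inf_\Omega q_{jc}=0$. In the pooled case, $q_{jc}(z)=\|L_j(z-\nu_{jc})\|^2$ for a matrix $L_j$ and points $\nu_{jc}$. The *price* and *gap function* of the penalty are

$$\kappa_j=\sup_{\mathcal P}\mathbb E\,q_{jy}(Z_j),\qquad g_j(T)=\inf_{z\in\Omega}\sum_{c\in T}q_{jc}(z).$$

The gap is the least total penalty incurred when the classes in $T$ produce the same output. It is monotone in $T$ and vanishes when $|T|\le1$.

A *certificate on $S$* consists of $\beta\in\mathbb R_{\ge0}^C$ and a penalty for each $j\in S$ such that, with $g=\sum_{j\in S}g_j$,

$$\beta(T)+g(T)\ge|T|-1\quad\text{for every nonempty }T\subseteq[C].\tag{1}$$

Its *cost* is $\sum_c\pi_c\beta_c+\sum_{j\in S}\kappa_j$. Put $\ell_c(z)=\beta_c+\sum_{j\in S}q_{jc}(z_j)$.

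**Theorem 1.** *For either kind of summary, $R(S)$ is the infimum of the costs of certificates on $S$. Given a certificate, there is a randomized classifier that outputs each $c$ with probability at least $(1-\ell_c(z))_+$. Under every law in $\mathcal P$, its error is at most the cost. The deterministic rule $\arg\min_c\ell_c(z)$ has error at most twice the cost.*

*Proof Sketch.* Condition (1) says that the proposed probabilities sum to at most one. Its dual chooses groups of classes that share an output. See Appendix A.1. $\square$

For pooled summaries the deterministic rule is a linear classifier, since all classes have the same quadratic term.

### 4.2 Classwise Moments

A dimension count in (1) gives a budget of $2^C-C-1$. The following inequality is the reason that a polynomial number of filters suffices at any fixed accuracy, with an exponent bounded in terms of $n$ alone.

**Lemma 1.** *Let $g_j$ be the gap function of a classwise penalty, and let $r=n+1$. If $c\in T$ and $|T|\le s$, then*

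$$0\le g_j(T)-g_j(T\setminus\{c\})\le3r^3s\,\max\{g_j(A):c\in A\subseteq T,\ |A|\le r\}.$$

It is essential that $A$ contain $c$. The effect of adding a class to a group is then controlled by small groups containing that same class.

**Theorem 2.** *Let $\Omega\subseteq\mathbb R^n$ be admissible. For fixed $n\ge1$ and $\varepsilon>0$, as $C\to\infty$,*

$$B_\Omega(C,\varepsilon)=\Theta\big(C^{\min\{n,\lceil1/\varepsilon\rceil\}+1}\big).$$

*For $\varepsilon\ge1$, the budget is exactly $\binom C2$. More precisely:*

*(a) For every integer $s\ge2$, we have $B_\Omega(C,\frac1{s-1})\le M_s$.*

*(b) For $0<\varepsilon\le1$, we have $B_\Omega(C,\varepsilon)\le(n+1)^{O(1)}2^{O(1/\varepsilon)}M_{n+1}$.*

*(c) For $2\le r\le\min\{n+1,C\}$, there is a classwise summary with uniform prior such that $R([N])\le\frac{r-2}{r-1}$ and, for all $S$ and all integers $r\le t\le C$,*

$$R(S)\ge\Big(1-\frac1t\Big)\Big(1-|S|\binom tr\Big/\binom Cr\Big).$$

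*Proof Sketch.* Enforcing (1) only on groups of size at most $s$ loses a factor $s/(s-1)$, which gives (a). For (b), expand each gap function in its Möbius coefficients. Lemma 1 shows that a typical filter has few large coefficients, so partial coloring can remove a constant fraction of the filters. For (c), use one filter for each $r$-set of classes, which rules out one wrong label in that set. See Appendix A.4. $\square$

For the witness $(t,t^2)$, a factor of $2$ therefore takes $\binom C2$ filters. Every fixed factor strictly between $1$ and $2$ takes $\Theta(C^3)$.

### 4.3 Pooled Moments

**Theorem 3.** *There are absolute constants $a,b>0$ such that, for all $C\ge3$, $n\ge1$ and $0<\varepsilon\le1$,*

$$a\min\{C/\varepsilon,C^2\}\le B_{\rm pool}(C,\varepsilon)\le b\min\{C/\varepsilon,C^2\}.$$

*Moreover, every pooled summary has a set $S$ of at most $\binom C2$ filters with $R(S)=R([N])$.*

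*Proof Sketch.* A pooled gap function depends only on the distances between the points $\nu_{jc}$. We preserve short distances to additive accuracy $O(\varepsilon)$ and keep long distances long. The lower bound uses filters that each respond to two classes. See Appendix A.5. $\square$

## 5 MOMENTPRUNE: Pruning by Thinning a Certificate

The upper bounds in Theorems 2(b) and 3 follow one procedure.

**Algorithm 1: MOMENTPRUNE**

**Input:** A summary, an accuracy $0<\varepsilon\le1$, and a tolerance $\delta>0$.

1. Choose a certificate on $[N]$ of cost at most $R([N])+\delta$.
2. While too many filters remain, find a partial coloring $x$ as in Appendix A.4 or A.5. Multiply penalty $j$ by $1+x_j$, and remove the filters with $x_j=-1$.
3. In the pooled case, add $O(C)$ filters to keep distant classes separated.
4. Rescale the certificate so that (1) holds.

**Output:** The retained filters and the randomized classifier of Theorem 1.

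Under every consistent law, the output has error at most $(1+\varepsilon)(R([N])+\delta)$. Step 1 has exponentially many constraints in $C$, and we make no claim about running time.

Selecting filters jointly is necessary. Take three equally likely classes, $B$ noiseless indicators of class 1, and then $B$ noiseless indicators of class 2. Consider any rule that scores each filter by its own moments and keeps the best $B$, breaking ties by index. It retains only one type and has error at least $1/3$. One filter of each type has error zero.

## 6 Conclusions

For the summaries studied here, the best guarantee that filterwise moments provide for a layer can be retained, up to a factor $1+\varepsilon$, by a number of filters independent of its width. At fixed accuracy, that number is linear in $C$ for pooled covariances. For classwise covariances, each added witness function raises the exponent by one until $n$ reaches $\lceil1/\varepsilon\rceil$.

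These are worst-case results for a new classifier on the retained filters, and we report no experiments. The optimal dependence on $\varepsilon$ in Theorem 2(b) remains open, as do the budgets needed by typical trained networks.

# Appendix

Appendix A.1 proves Theorem 1, A.2 develops the thinning step, and A.3 proves Lemma 1. Theorems 2 and 3 are proved in A.4 and A.5.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Certificates bound the error.** Since $z$ ranges over the product $\Omega^S$,

$$\beta(T)+g(T)=\inf_z\sum_{c\in T}\ell_c(z).\tag{2}$$

Applying (1) to $T=\{c:\ell_c(z)<1\}$, when this set is nonempty, gives $\sum_c(1-\ell_c(z))_+\le1$. The randomized classifier therefore exists. Its error is at most $\mathbb E\,\ell_y(Z)$, which is at most the cost. Hence $R(S)$ is at most the cost.

By (1) and (2), $\ell_u+\ell_v\ge1$ for $u\ne v$. An error of the deterministic rule thus forces $\ell_y(Z)\ge1/2$, and Markov's inequality gives the factor two.

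**The bound is tight.** Put $\psi(c,z)=(e_c,z)$ in the pooled case and $\psi(c,z)=e_c\otimes(1,z)$ in the classwise case. Let $G_j$ be the second moment matrix of $\psi(y,Z_j)$ computed as if the covariance bounds were equalities. Given the prior, the summary is equivalent to

$$\mathbb E\,\psi(y,Z_j)\psi(y,Z_j)^\top\preceq G_j\quad\text{for all }j.$$

Indeed, the difference of the two sides has zero diagonal entries in the coordinates recording the label. If it is positive semidefinite, those rows vanish, which fixes the means. The remaining block gives the covariance bounds.

Let $\mathcal M$ be the convex set of nonnegative measures $\xi$ on pairs $(T,z)$, with $\emptyset\ne T\subseteq[C]$ and $z\in\Omega^S$, that have finite second moments and satisfy $\xi\{T\ni c\}=\pi_c$ for all $c$. For $\delta\ge0$, let $V_\delta$ be the supremum of $\int(|T|-1)\,d\xi$ over $\xi\in\mathcal M$ subject to

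$$\int\sum_{c\in T}\psi(c,z_j)\psi(c,z_j)^\top d\xi\preceq G_j+\delta I\qquad(j\in S).$$

A measure feasible for $V_0$ defines a law by $\Pr(y=c,Z_S\in dz)=\xi(T\ni c,dz)$. Extend it to a member of $\mathcal P$ by drawing the other filters, given $y$, from any consistent law. A classifier observing $Z_S$ is correct for at most one member of each $T$, so its accuracy is at most $\int d\xi$. As $\int|T|\,d\xi=1$, we obtain $V_0\le R(S)$.

Next, $V_\delta\to V_0$ as $\delta\downarrow0$. Nearly optimal measures have bounded mass and second moments, so a subsequence converges weakly. The class masses and objective pass to the limit. The limit is supported on the closed set $\Omega^S$ and satisfies the matrix inequalities with $\delta=0$, by lower semicontinuity of integrals of squares.

For $\delta>0$, a consistent law placed on singleton sets $T$ is strictly feasible. Lagrange duality gives $Q_j\succeq0$ such that, with $\bar q_{jc}(z)=\psi(c,z)^\top Q_j\psi(c,z)$,

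$$V_\delta=\sum_j\langle Q_j,G_j+\delta I\rangle+\sup_{\xi\in\mathcal M}\int\Big(|T|-1-\sum_j\sum_{c\in T}\bar q_{jc}(z_j)\Big)d\xi.$$

Let $\gamma_{jc}=\inf_\Omega\bar q_{jc}$ and $q_{jc}=\bar q_{jc}-\gamma_{jc}$. These are penalties. In the classwise case this follows from admissibility. In the pooled case they are quadratics on $\mathbb R^n$ with a common Hessian and minimum zero. Their prices satisfy $\kappa_j\le\langle Q_j,G_j\rangle-\sum_c\pi_c\gamma_{jc}$. Hence

$$V_\delta\ge\sum_j\kappa_j+\max\Big\{\sum_T\xi_T\big(|T|-1-g(T)\big):\xi_T\ge0,\ \sum_{T\ni c}\xi_T=\pi_c\Big\}.$$

By linear programming duality, the maximum equals $\sum_c\pi_c\beta_c$ for some $\beta$ satisfying (1). The singleton constraints give $\beta\ge0$. We have a certificate of cost at most $V_\delta$, and letting $\delta\downarrow0$ completes the proof. $\square$

To prove a budget bound, it now suffices to turn every certificate into one on at most $B$ filters, increasing the cost by a factor of at most $1+\varepsilon$. There are finitely many subsets of filters, so the infimum in Theorem 1 causes no additional loss.

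### A.2 A Thinning Lemma

We use the following theorem of Lovett and Meka [13], with their approximation parameter sent to zero by compactness.

> If $v_i\in\mathbb R^h$ and $\lambda_i\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le h/16$, then some $x\in[-1,1]^h$ has at least $h/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle v_i,x\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.

For a finite family $\mathcal V$ of vectors in $\mathbb R^m$, define

$$W_p(\mathcal V)=\sum_{j=1}^m\Big(\sum_{v\in\mathcal V}|v_j|^p\Big)^{1/p}.$$

**Lemma 2.** *Given $\mathcal V$ and at most $m/64$ homogeneous linear equations, there is a solution $x\in[-1,1]^m$ with at least $m/8$ coordinates equal to $-1$. It can be chosen to satisfy either one of the following bounds for all $v\in\mathcal V$:*

*(i) $|\langle v,x\rangle|\le48\,W_2(\mathcal V)/m$.*

*(ii) $|\langle v,x\rangle|\le24\sqrt{2p\Lambda W_p(\mathcal V)/m}$, provided $p\ge1$ and every $v\in\mathcal V$ has $\|v\|_1\le\Lambda$.*

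*Proof.* Suppose first that, after restriction to a set of $h\ge m/2$ coordinates, $\sum_v\|v\|_2^{2k}\le h\rho^{2k}$ for some $k\ge1$. Discard zero vectors and take $\lambda_v=24\sqrt k\,\rho/\|v\|_2$. The inequality $e^{-u}\le(k/u)^k$ gives $\sum_v e^{-\lambda_v^2/16}\le h/36$. Give each equation the threshold zero, which contributes at most $h/32$ in total.

The theorem above yields a solution with $|\langle v,x\rangle|\le24\sqrt k\,\rho$. Set the other coordinates to zero. After negating $x$ if necessary, at least $h/4\ge m/8$ coordinates equal $-1$.

For (i), restrict to the coordinates whose summand in $W_2$ is at most $2W_2/m$. There are at least $m/2$ of them. Take $k=1$ and $\rho=2W_2/m$.

For (ii), restrict in the same way using $W_p$. Since $\|v\|_2^{2p}\le\Lambda^p\|v\|_\infty^p\le\Lambda^p\sum_j|v_j|^p$, we may take $k=p$ and $\rho^2=2\Lambda W_p/m$. $\square$

A *thinning step* multiplies penalty $j$, and hence its price and gap function, by $1+x_j$. It removes at least one eighth of the filters. If steps are performed while the number $m$ of filters exceeds $B$, then

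$$\sum_{\rm steps}m^{-1}\le8/B,\qquad\sum_{\rm steps}m^{-1/2}\le16/\sqrt B.\tag{3}$$

### A.3 Proof of Lemma 1

The lower bound is monotonicity. Write $q_{ju}(z)=(1,z)^\top Q_u(1,z)$ with $Q_u\succeq0$ of order $r$, and put $Q_A=\sum_{u\in A}Q_u$. Whenever $Q_A\preceq\lambda Q_{A'}$, we have $g_j(A)\le\lambda g_j(A')$.

We prove the upper bound for arbitrary positive semidefinite $Q_u$. We may assume that they are positive definite, by adding $\delta I$ and letting $\delta\downarrow0$. This is valid because an infimum commutes with a decreasing limit.

Let $U=T\setminus\{c\}$. The case $U=\emptyset$ is immediate. Otherwise, change basis so that $Q_U=I$. Let $\tau$ be the largest eigenvalue of $Q_c$, with unit eigenvector $v$. Decomposing each $Q_u$, $u\in U$, into $r$ rank-one terms gives $I=\sum_i x_ix_i^\top$. There are at most $rs$ terms, and $\|x_i\|\le1$.

Choose $x_1,\dots,x_{r-1}$ among these vectors to maximize $|\det(v,x_1,\dots,x_{r-1})|$. The maximum is positive. By Cramer's rule, each $x_i$ has the form $a_0v+\sum_{l=1}^{r-1}a_lx_l$ with $|a_l|\le1$ for $l\ge1$. The triangle inequality gives $|a_0|\le r$. By Cauchy–Schwarz,

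$$x_ix_i^\top\preceq2r^2\Big(vv^\top+\sum_{l=1}^{r-1}x_lx_l^\top\Big).$$

Let $U'\subseteq U$ consist of the at most $r-1$ classes that supplied $x_1,\dots,x_{r-1}$. Put $A=U'\cup\{c\}$ and $K_0=2r^3s$. Summing over $i$ yields

$$Q_U\preceq K_0(\tau^{-1}Q_c+Q_{U'}).$$

If $\tau\le1$, then $Q_T\preceq(1+\tau)Q_U$ and $\tau Q_U\preceq K_0Q_A$. Thus $g_j(T)-g_j(U)\le\tau g_j(U)\le K_0g_j(A)$.

If $\tau>1$, then $Q_T\preceq(K_0+1)Q_A$, so $g_j(T)\le(K_0+1)g_j(A)$. Both cases give the claim. $\square$

### A.4 Proof of Theorem 2

**Reduction to small groups.** Suppose that

$$\beta(T)+g(T)\ge(1-\theta)(|T|-1)\quad\text{whenever }1\le|T|\le s.\tag{4}$$

For $|T|>s$, averaging (2) over the $s$-subsets of $T$ gives $\beta(T)+g(T)\ge(1-\theta)|T|(s-1)/s$. Multiplying $\beta$ and all penalties by $s/((s-1)(1-\theta))$ therefore produces a certificate.

**Proof of (a).** Given a certificate, minimize $\sum_jw_j\kappa_j$ over $w\ge0$, subject to $\sum_jw_jg_j(T)=g(T)$ for $2\le|T|\le s$. The all-ones vector is feasible and the objective is nonnegative. A basic optimal solution has at most $M_s$ nonzero entries. Reweight the penalties by this solution and apply the reduction with $\theta=0$.

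**Proof of (b).** Put $r=n+1$, $M=M_r$ and $s=\lceil4/\varepsilon\rceil+1$. Start with a certificate. In every thinning step, impose $M+1$ equations that preserve $\sum_j\kappa_j$ and each $g(A)$ with $2\le|A|\le r$.

Call a nonempty set $U$ *light* if $|U|\le s$ and $g(A)\le s$ for all $A\subseteq U$ with $|A|\le r$. The family of light sets does not change during thinning. Nonempty subsets of light sets are light.

For the current penalties, define the Möbius coefficients

$$\hat g_j(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g_j(V),\qquad\text{so that}\qquad g_j(T)=\sum_{\emptyset\ne U\subseteq T}\hat g_j(U).$$

Let $\mathcal V$ consist of the vectors $(\hat g_j(U))_j$ for light $U$. Fix such a $U$ and any $c\in U$. Pair each $V\ni c$ with $V\setminus\{c\}$ and apply Lemma 1. With $K=3r^3s2^s$, this gives

$$|\hat g_j(U)|\le K\max\{g_j(A):c\in A\subseteq U,\ |A|\le r\}.\tag{5}$$

Summing over $j$ shows that every vector of $\mathcal V$ has $\ell_1$ norm at most $\Lambda=Ks2^s$.

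Let $b_j(c)$ be the sum of $g_j(A)$ over light sets $A\ni c$ with $|A|\le r$. Then $\sum_{j,c}b_j(c)\le rsM$. By (5), $|\hat g_j(U)|\le K\min_{c\in U}b_j(c)$. Each light $U$ is the set of entries of some tuple in $[C]^s$, and different sets give different tuples. Consequently,

$$\sum_{U\text{ light}}|\hat g_j(U)|^s\le K^s\sum_{c_1,\dots,c_s}\prod_{i=1}^s b_j(c_i)=\Big(K\sum_cb_j(c)\Big)^s.$$

Thus $W_s(\mathcal V)\le KrsM$. By Lemma 2(ii), a step on $m$ filters changes each sum $\sum_j\hat g_j(U)$, for light $U$, by at most $\sqrt{K_1M/m}$, where $K_1=r^{O(1)}2^{O(s)}$.

Thin until at most $B$ filters remain. By (3), we can choose $B=r^{O(1)}2^{O(s)}M$, with $B\ge64(M+1)$, so that the total change in each of these sums is at most $2^{-s}\varepsilon/4$.

For light $T$, the value $g(T)$ has then changed by at most $\varepsilon/4$. If $|T|\le s$ and $T$ is not light, it contains a set $A$ whose unchanged gap exceeds $s$, so $g(T)>s$ still holds. Singletons satisfy (4) because $\beta\ge0$. Hence (4) holds with $\theta=\varepsilon/4$. The reduction increases the cost by a factor of at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

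**Proof of (c).** Use one filter for each $r$-set $A\subseteq[C]$. Choose affinely independent points $(z_{A,a})_{a\in A}$ in $\Omega$. For class $c$, prescribe the mean and covariance of the uniform law on $\{z_{A,a}:a\in A\setminus\{c\}\}$.

Under any consistent law, the covariance bound confines $Z_A$, given $y=c$, to the affine hull of those points. Call $c$ *possible* at $z$ if $z_A$ lies in this hull for every $A\ni c$. The true class is almost surely possible. For a given $A$, the $r$ hulls indexed by $c\in A$ have empty intersection, so at most $r-1$ classes are possible. Guessing uniformly among them gives $R([N])\le1-1/(r-1)$.

Now construct a law as follows. Draw a uniform $t$-set $T\subseteq[C]$, and draw $y$ uniformly from $T$. Independently for each $A$, output $z_{A,a}$, where $a$ is uniform in $A\setminus T$ if that set is nonempty, and uniform in $A\setminus\{y\}$ otherwise.

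Given $y=c$, the index $a$ never equals $c$, and its law is invariant under permutations of $A\setminus\{c\}$. It is therefore uniform on that set, and the law is consistent.

If $T$ contains no member of $S$, then $Z_S$ is independent of $y$ given $T$. Every classifier then has conditional error at least $1-1/t$. Each $A$ lies in $T$ with probability $\binom tr/\binom Cr$, and a union bound proves (c).

**The order of the budget.** Let $k=\min\{n,\lceil1/\varepsilon\rceil\}$. If $k=\lceil1/\varepsilon\rceil$, apply (a) with $s=k+1$. Otherwise $k=n$ and $\varepsilon<1$, so (b) applies. Either way the budget is $O(C^{k+1})$.

For the lower bound, take $r=k+1$ in (c). Since $(k-1)\varepsilon<1$, we can fix $t\ge r$ with

$$(1-1/t)^2>(1+\varepsilon)(k-1)/k.$$

For $C\ge t$, every $S$ with $|S|\le\binom Cr/(t\binom tr)$ then has $R(S)>(1+\varepsilon)R([N])$.

Finally, $r=t=2$ gives $R([N])=0$ and $R(S)>0$ whenever $|S|<\binom C2$. Together with (a) for $s=2$, this proves the exact value for $\varepsilon\ge1$. $\square$

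### A.5 Proof of Theorem 3

For pooled penalties, put $x_{ju}=L_j\nu_{ju}$, $d_j(u,v)=\|x_{ju}-x_{jv}\|^2$ and $d=\sum_jd_j$. Then $\sqrt d$ is a pseudometric. Minimizing at the centroid gives

$$g(T)=\frac1{|T|}\sum_{\{u,v\}\subseteq T}d(u,v).\tag{6}$$

Preserving the $\binom C2$ values of $d$ therefore preserves all of (1). The linear program in the proof of Theorem 2(a), with $s=2$, proves the lossless bound. For the bound $O(C/\varepsilon)$ we need a decomposition of short distances.

**Lemma 3.** *For every $\rho>0$, there is a family $\mathcal V_\rho$ with $W_2(\mathcal V_\rho)\le142\rho^2C$ such that $(d_j(u,v))_j$ is a sum of three of its members whenever $u\ne v$ and $d(u,v)\le\rho^2$.*

*Proof.* Let $D_u$ be the size of the ball $\{v:d(u,v)\le\rho^2\}$. Scan the classes in decreasing order of $D_u$, and select a class as a *hub* if its ball is disjoint from the balls of earlier hubs. Each $u$ then has a hub $h(u)$ with

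$$\sqrt{d(u,h(u))}\le2\rho,\qquad D_{h(u)}\ge D_u.$$

Disjointness gives $\sum_{h\text{ hub}}D_h\le C$.

Put $p_{uj}=\sqrt{d_j(u,h(u))}$. For a pair $e=\{u,v\}$ with $d(u,v)\le\rho^2$, put

$$t_{ej}=\sqrt{d_j(h(u),h(v))},\qquad\eta_{ej}=t_{ej}+2p_{uj}+2p_{vj}.$$

As vectors indexed by $j$, these satisfy $\|p_u\|_2\le2\rho$, $\|t_e\|_2\le5\rho$ and $\|\eta_e\|_2\le13\rho$.

Let $\mathcal V_\rho$ consist of the vectors $(p_{uj}^2)_j$ and the remainders $(d_j(u,v)-p_{uj}^2-p_{vj}^2)_j$ for these pairs. The vector $x_{ju}-x_{jv}$ is a sum of three vectors with norms $p_{uj}$, $t_{ej}$ and $p_{vj}$. Hence

$$|d_j(u,v)-p_{uj}^2-p_{vj}^2|\le2p_{uj}p_{vj}+t_{ej}\eta_{ej}.$$

By Minkowski's inequality, we may bound the contributions to $W_2$ separately. The vectors $(p_{uj}^2)_j$ contribute at most $\sum_{u,j}p_{uj}^2\le4\rho^2C$. The terms $2p_{uj}p_{vj}$ contribute at most $2\sum_{u,j}p_{uj}^2\le8\rho^2C$.

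For the last terms, let $E_i$ contain the pairs with $2^i\le\min\{D_u,D_v\}<2^{i+1}$, for $i\ge0$. Let $n_i$ count the classes with $2^i\le D_u<2^{i+1}$, and let $k_i$ count the hubs with $D_h\ge2^i$. Then

$$|E_i|\le2^{i+1}n_i,\qquad\sum_in_i=C,\qquad\sum_i2^ik_i\le2C.$$

Fix $i$. Let $\Gamma_j$ be the Gram matrix of the vectors $x_{jh}$ over these $k_i$ hubs. Put $\Gamma=\sum_j\Gamma_j$ and $\tau_j=\operatorname{tr}(\Gamma^+\Gamma_j)$. Then $\Gamma_j\preceq\tau_j\Gamma$ and $\sum_j\tau_j\le k_i$. Both hubs of any $e\in E_i$ are included, so $t_{ej}^2\le25\rho^2\tau_j$. By Cauchy–Schwarz,

$$\sum_j\Big(\sum_{e\in E_i}t_{ej}^2\eta_{ej}^2\Big)^{1/2}\le65\rho^2\sqrt{k_i|E_i|}.$$

A second application of Cauchy–Schwarz bounds the sum over $i$ by $130\rho^2C$. The three contributions total $142\rho^2C$. $\square$

**Upper bound.** Start with a certificate, and put $\theta=\varepsilon/4$. In each thinning step, apply Lemma 2(i) to

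$$\mathcal V=\bigcup_{i=0}^{I}4^{-i}\mathcal V_{2^{i/2}},$$

built from the current penalties, where $2^I$ exceeds every current value of $d$. Impose one equation to preserve $\sum_j\kappa_j$. Lemma 3 gives $W_2(\mathcal V)\le284C$.

For each pair, use the least $i\ge0$ with $d(u,v)\le2^i$. The step then changes its current value $d$ by at most $K_2(C/m)\max\{1,d\}^2$, where $K_2$ is an absolute constant. By (3), we can thin to $O(C/\varepsilon)$ filters while keeping $\sum_{\rm steps}K_2C/m\le\theta/256$.

From now on, $d$ denotes the original value for a pair, $d'$ its final value, and $\bar d=\max\{1,d\}$. If $d\le4/\theta$, induction over the steps shows that the current value stays at most $2\bar d$ and that

$$|d'-d|\le\theta\bar d^{\,2}/64.$$

Thus $d'\ge d-\theta$ when $d\le8$, and $d'\ge d/2>4$ when $8<d\le4/\theta$.

For the remaining pairs we use the following consequence of the main theorem of [11].

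> For positive semidefinite matrices $X_j$ of order $h$, there are weights $w_j\ge0$, of which $O(h)$ are nonzero, such that $\sum_jX_j\preceq\sum_jw_jX_j\preceq2\sum_jX_j$.

Take $X_j$ to be the direct sum of the original Gram matrix of $(x_{ju})_{u\in[C]}$ and the scalar $\kappa_j$. This gives a reweighting with $O(C)$ filters, values $d''\ge d$, and at most twice the original total price. Add $\theta$ times these weights to the thinned weights. The result has $O(C/\varepsilon)$ filters and at most $1+2\theta$ times the original total price. Its values $\tilde d=d'+\theta d''$ satisfy

$$\tilde d\ge\min\{d-\theta,4\}.\tag{7}$$

Let $\tilde\ell_c$ be defined by these penalties and the original $\beta$. Fix $z$ and $T$, and put $T'=\{c\in T:\tilde\ell_c(z)<1\}$. For $u,v\in T'$, we have $\tilde d(u,v)\le2\tilde\ell_u(z)+2\tilde\ell_v(z)<4$. Hence $\tilde d(u,v)\ge d(u,v)-\theta$ by (7). If $T'$ is nonempty, (1), (2) and (6) give

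$$\sum_{c\in T'}\tilde\ell_c(z)\ge(1-\theta)(|T'|-1).$$

Each class in $T\setminus T'$ contributes at least one, so the same inequality holds with $T$ in place of $T'$, also when $T'$ is empty. Dividing by $1-\theta$ yields a certificate. Its cost has increased by a factor of at most $(1+2\theta)/(1-\theta)\le1+\varepsilon$.

**Lower bound.** It suffices to treat $n=1$, since further coordinates can be constant. Use the uniform prior and one filter for each pair $e\subseteq[C]$, with $\mu_{ec}=\mathbf 1[c\in e]$ and pooled variance at most $\sigma^2$.

The penalties $(z-\mu_{ec})^2/(C-2)$ give $d(u,v)=2$ for all pairs. By (6), they form a certificate with $\beta=0$. Therefore

$$R([N])\le\frac{C\sigma^2}{2}\cdot\frac{C-1}{C-2}.\tag{8}$$

We let $\sigma\to0$ with $C$ fixed. There are finitely many sets $S$, so one sufficiently small $\sigma$ will serve for all of them.

View $S$ as a graph on $[C]$. If $2|S|\le C-2$, two classes are isolated and have identical means on $S$, so $R(S)\ge1/C$. This shows that $B_{\rm pool}(C,\varepsilon)\ge(C-1)/2$.

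Now suppose $1/C\le\varepsilon\le1/16$ and $|S|\le C/(128\varepsilon)$. Put $\alpha=4\varepsilon$. Call a class *high* if its degree in $S$ exceeds $1/(4\alpha)$, and *low* otherwise. At most $C/4$ classes are high.

We construct weights $\omega_{uv}\ge0$ on pairs, with weighted degree $\omega(u)=1/2+\alpha$ at low classes and $1/2-\alpha$ at high classes. First put weight $\alpha$ on each edge of $S$ joining two low classes. The remaining degree requirements lie in $[1/4,3/4]$, so none exceeds half their sum. Lay them out as consecutive arcs of a circle and match antipodal points to supply the remaining weights. Checking the three types of edges gives

$$\omega(u)+\omega(v)-2\omega_{uv}\le1\quad(\{u,v\}\in S),\qquad\sum_u\omega(u)\ge\frac C2(1+\alpha).$$

Write $\mu_u=(\mu_{eu})_{e\in S}$, and take a small $\lambda>0$. For each pair $\{u,v\}$, let both classes place joint probability $2\lambda\omega_{uv}$ at the point $(\mu_u+\mu_v)/2$. Place the remaining mass of each class at the single point that makes its mean correct. That point lies within $O(\lambda)$ of the mean.

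The pooled variance of a filter $\{u,v\}\in S$ is

$$\lambda\big(\omega(u)+\omega(v)-2\omega_{uv}\big)+O(\lambda^2)\le\lambda+O(\lambda^2).$$

We may thus take $\lambda=(1-o(1))\sigma^2$, and set the filters outside $S$ equal to their class means. Every classifier errs on at least one class of each pair at that pair's midpoint. Hence

$$R(S)\ge2\lambda\sum_{\{u,v\}}\omega_{uv}\ge(1-o(1))\frac{C\sigma^2}{2}(1+4\varepsilon).$$

Since $(1+4\varepsilon)\frac{C-2}{C-1}\ge(1+4\varepsilon)(1-2\varepsilon)\ge1+\frac32\varepsilon$, comparison with (8) gives $R(S)>(1+\varepsilon)R([N])$ for small $\sigma$.

Thus $B_{\rm pool}(C,\varepsilon)>C/(128\varepsilon)$ for $1/C\le\varepsilon\le1/16$. For $C\ge16$ and $\varepsilon<1/C$, monotonicity in $\varepsilon$ gives the lower bound $C^2/128$. The bound $(C-1)/2$ covers $\varepsilon>1/16$ and $C<16$. $\square$
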